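# The Learnability of Symbolic Automata, One Slice at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automata (s-FAs) label their transitions with predicates and can therefore read very large or infinite alphabets. Argyros and D'Antoni proved that a query learner for the predicates yields a query learner for the automata. We give a simpler proof of their theorem. Instead of learning transition guards, which change when a state is discovered, we learn *slices*: for fixed words $u$ and $v$, the set of characters $a$ such that $uav$ is accepted. Slices never change, and fewer than $n^2$ of them suffice for a target with $n$ states. The proof needs no classification tree, no determinism or completeness checks and no restarts, and it gives smaller query bounds. The same counting also proves the theorem for the original algorithm $MAT^*$.

## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies a regular language from polynomially many membership and equivalence queries. Its cost grows with the alphabet, which has led to the study of learning algorithms for symbolic automata [3,8].

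Argyros and D'Antoni [2] reduced this problem to that of learning single predicates. Suppose that $\Lambda$ learns predicates of size at most $k$ with $\mathcal{C}_m$ membership and $\mathcal{C}_e$ equivalence queries, where $k$ bounds the size of every union of guards that leave one state of the target. Let the target have $n$ states and transition set $\Delta$, and let $m$ be the length of the longest counterexample. Their main theorem [2, Theorem 1] says that their algorithm $MAT^*$ learns the target with

$$O\big(n^2|\Delta|\,\mathcal{C}_m+n^2|\Delta|\,\mathcal{C}_e\log m\big)\text{ membership and }O\big(n|\Delta|\,\mathcal{C}_e\big)\text{ equivalence queries.}\tag{$*$}$$

$MAT^*$ assigns a copy of $\Lambda$ to each transition of its current model, and most of its machinery follows from this choice. Guards that are learned separately may overlap or leave gaps, so they must be checked and repaired. A new state changes the sets being learned, so copies must be restarted. The analysis then proceeds in phases, with an intermediate automaton for each phase whose guards and transitions must be bounded. This suggests a question:

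*Can the predicate learners be given targets that never change?*

We show that they can. For each access string $u$ and distinguishing string $v$, one copy of $\Lambda$ learns which characters $a$ make $uav$ accepted. Every counterexample then corrects one of fewer than $n^2$ copies or reveals one of the $n$ states.

**Contributions.** We give:

- A short algorithm whose models are deterministic and complete by construction and which never discards a predicate learner (Section 3).
- A proof, from one invariant, that it needs at most $n^2\mathcal{C}_e$ equivalence queries and $O(n^2\mathcal{C}_m+n^2\mathcal{C}_e(n+\log m))$ membership queries. Since $n\le|\Delta|$, these bounds imply $(*)$ (Section 4).
- A proof of $(*)$ for $MAT^*$ itself by the same count, with $n$ in place of $|\Delta|$ (Section 5). This part is needed only for the claim about that particular algorithm.

## 2 Background

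### 2.1 Boolean Algebras and Symbolic Automata

An *effective Boolean algebra* $\mathcal{A}$ has a nonempty domain $\mathfrak{D}$ of characters and a set of predicates that contains $\bot,\top$ and is closed under $\vee,\wedge,\neg$. Each predicate $\varphi$ has a size $|\varphi|$ and denotes a subset of $\mathfrak{D}$, with the connectives interpreted as usual. We write $\varphi(a)\in\{\mathbf{T},\mathbf{F}\}$ for its value on the character $a$.

An *s-FA* $\mathcal{M}=(\mathcal{A},Q,q_0,F,\Delta)$ has a finite set of states $Q$, an initial state $q_0$, final states $F$, and a finite set $\Delta$ of moves $(q,\varphi,q')$. The predicate $\varphi$ is the *guard* of the move, and $\mathtt{guard}(q)$ is the set of guards leaving $q$.

As in [2], s-FAs are deterministic and complete: from each state, the moves whose guards hold on a given character lead to exactly one state. In particular $|Q|\le|\Delta|$. We write $\mathcal{M}[w]$ for the state reached from $q_0$ on the word $w\in\mathfrak{D}^*$, and $w$ is accepted if $\mathcal{M}[w]\in F$. The empty word is $\epsilon$.

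### 2.2 Learning Model

A learner has two kinds of access to an unknown target $\mathcal{M}$.

**Membership query.** $\mathcal{O}(w)$ is $\mathbf{T}$ if $\mathcal{M}$ accepts $w$, and $\mathbf{F}$ otherwise.

**Equivalence query.** $\mathcal{E}(\mathcal{H})$ is $\mathbf{T}$ if the s-FA $\mathcal{H}$ has the same language as $\mathcal{M}$. Otherwise it is an arbitrary *counterexample*, a word on which the two disagree.

A word $v$ *separates* $s$ and $t$ if $\mathcal{O}(sv)\ne\mathcal{O}(tv)$. Separated words reach different states in every s-FA for the target language.

A learning algorithm $\Lambda$ for $\mathcal{A}$ identifies an unknown predicate from the analogous queries about characters and predicates. We assume that it stops only after an equivalence query is answered $\mathbf{T}$; this costs at most one extra query. We read $\log m$ as $\max(1,\log_2 m)$.

We use $\Lambda$ as in [2]. An *instance* is a copy of $\Lambda$ whose membership queries we answer according to some set $C\subseteq\mathfrak{D}$, its *target*. We pause the instance whenever it asks an equivalence query, and call the submitted predicate its *conjecture*. If the conjecture disagrees with $C$ on $a$, we may *correct* the instance on $a$: we return $a$ as the counterexample and run the instance to its next conjecture.

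## 3 The Slice Algorithm

Algorithm 1 is the whole learner. The subsections below explain lines 3, 4 and 6.

**Algorithm 1** Slice-Learn$(\mathcal{O},\mathcal{E},\Lambda)$

```
1  U ← {ε};  V ← ∅
2  loop
3      start an instance Λ[u,v] for each (u,v) ∈ U × V that has none
4      H ← the model defined by the current conjectures φ[u,v]
5      if E(H) = T then return H
6      (u,a,z) ← a breakpoint of the counterexample
7      if φ[u,v](a) ≠ O(uav) for some v ∈ V
8          then correct Λ[u,v] on a
9          else U ← U ∪ {ua};  V ← V ∪ {z}
```

### 3.1 The Table of Slices

The algorithm keeps a set $U$ of access strings and a set $V$ of distinguishing strings. The *row* of a word $s$ is

$$\mathrm{row}(s)=\big(\mathcal{O}(sv)\big)_{v\in V}.$$

The words of $U$ will always have distinct rows. For $(u,v)\in U\times V$, the target of the instance $\Lambda_{u,v}$ is the *slice*

$$S_{u,v}=\{a\in\mathfrak{D}\mid \mathcal{O}(uav)=\mathbf{T}\}.$$

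Its membership query $a$ is thus answered by the single query $\mathcal{O}(uav)$. Let $\varphi_{u,v}$ be its conjecture. The conjectures at $u$ together predict $\mathrm{row}(ua)$ for every character $a$:

$$\mathrm{guess}(u,a)=\big(\varphi_{u,v}(a)\big)_{v\in V}.$$

### 3.2 Building a Model

The model $\mathcal{H}$ has state set $U$ and initial state $\epsilon$, and $u$ is final when $\mathcal{O}(u)=\mathbf{T}$. Its transition function follows the prediction:

$$\delta(u,a)=\begin{cases}t&\text{if }t\in U\text{ and }\mathrm{row}(t)=\mathrm{guess}(u,a),\\ \epsilon&\text{if there is no such }t.\end{cases}$$

This is an s-FA over $\mathcal{A}$. The guard from $u$ to $t\ne\epsilon$ is the conjunction, over $v\in V$, of $\varphi_{u,v}$ or $\neg\varphi_{u,v}$ according as $\mathcal{O}(tv)$ is $\mathbf{T}$ or $\mathbf{F}$. The guard from $u$ to $\epsilon$ is the negation of the disjunction of the other guards at $u$. Since $\delta$ is a total function, $\mathcal{H}$ is deterministic and complete whatever the conjectures are.

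### 3.3 Processing Counterexamples

We locate an error with the binary search of Rivest and Schapire [13].

**Lemma 1.** *Let $\mathcal{H}$ be an s-FA with transition function $\delta$ whose states are words, whose initial state is $\epsilon$, and in which $u$ is final exactly when $\mathcal{O}(u)=\mathbf{T}$. From a counterexample of length at most $m$, one can find with $O(\log m)$ membership queries a state $u$, a character $a$ and a word $z$ such that $z$ separates $ua$ and $\delta(u,a)$.*

We call $(u,a,z)$ a *breakpoint*.

*Proof.* Let the counterexample be $w=a_1\cdots a_\ell$. Put $u_i=\mathcal{H}[a_1\cdots a_i]$ and $b_i=\mathcal{O}(u_ia_{i+1}\cdots a_\ell)$. Then $b_0$ is the verdict of $\mathcal{M}$ on $w$ and $b_\ell$ is that of $\mathcal{H}$, so $b_0\ne b_\ell$. Repeatedly halve the interval $[0,\ell]$, keeping a half whose endpoints have different values. This gives an $i$ with $b_{i-1}\ne b_i$. Take $u=u_{i-1}$, $a=a_i$ and $z=a_{i+1}\cdots a_\ell$. ∎

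*Example 1.* Let the target accept the words over $\mathbb{N}$ that contain $0$. The first model rejects everything, and the counterexample $0$ has breakpoint $(\epsilon,0,\epsilon)$. As $V$ is empty, line 9 sets $U=\{\epsilon,0\}$ and $V=\{\epsilon\}$. Two instances start, with targets $S_{\epsilon,\epsilon}=\{0\}$ and $S_{0,\epsilon}=\mathbb{N}$. If both conjecture $\bot$, then $0$ is again a counterexample, with the same breakpoint. This time $\varphi_{\epsilon,\epsilon}$ is wrong on $0$, and line 8 corrects it.

## 4 Correctness and Completeness of the Slice Algorithm

Let $\mathcal{C}^\Lambda_m(k)$ and $\mathcal{C}^\Lambda_e(k)\ge1$ bound the numbers of membership and equivalence queries that $\Lambda$ makes on predicates of size at most $k$. We use the size parameter of [2].

**Definition 1.** *The maximum guard union size of $\mathcal{M}$ is*

$$\mathcal{B}(\mathcal{M})=\max_{q\in Q}\ \max_{\Phi\subseteq\mathtt{guard}(q)}\Big|\bigvee_{\varphi\in\Phi}\varphi\Big|.$$

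From now on $n=|Q|$, $k=\mathcal{B}(\mathcal{M})$, $\mathcal{C}_m=\mathcal{C}^\Lambda_m(k)$ and $\mathcal{C}_e=\mathcal{C}^\Lambda_e(k)$, and $m$ is the length of the longest counterexample.

**Lemma 2.** *Let $u$ be a word and let $C\subseteq\mathfrak{D}$ be such that whether $a\in C$ depends only on $\mathcal{M}[ua]$. An instance with target $C$ always reaches its next conjecture, asks at most $\mathcal{C}_m$ membership queries in total, and is corrected at most $\mathcal{C}_e-1$ times.*

*Proof.* The set $C$ is the union of the guards that lead from $\mathcal{M}[u]$ into $\{\mathcal{M}[ua]\mid a\in C\}$. It is therefore denoted by a predicate of size at most $k$. Every answer that the instance receives is true of this predicate, so the guarantees of $\Lambda$ apply. After $j$ corrections the instance has asked $j+1$ equivalence queries. ∎

**Theorem 1.** *Let $\mathcal{M}$ be an s-FA over $\mathcal{A}$ and let $\Lambda$ be a learning algorithm for $\mathcal{A}$. Algorithm 1 learns $\mathcal{M}$ with at most*

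$$R=n+n(n-1)(\mathcal{C}_e-1)\le n^2\mathcal{C}_e$$

*equivalence queries and $O\big(n^2\mathcal{C}_m+R\,(n+\log m)\big)$ membership queries. In particular, it meets the bounds $(*)$.*

*Proof.* We first check that the words of $U$ keep distinct rows. This holds initially, and only line 9 changes $U$ or $V$. When that line is reached, $\mathrm{guess}(u,a)=\mathrm{row}(ua)$. Consider any $t\in U$. If $\mathrm{row}(t)\ne\mathrm{row}(ua)$, a word of $V$ separates $t$ and $ua$. If $\mathrm{row}(t)=\mathrm{row}(ua)$, then $t=\delta(u,a)$, so $z$ separates them. Hence $ua$ is new, and the rows are distinct after the update.

Words with distinct rows reach distinct states of $\mathcal{M}$. So $|U|\le n$, line 9 runs at most $n-1$ times, and $|V|\le n-1$. There are thus at most $n(n-1)$ instances. Lemma 2 applies to each, because $\mathcal{O}(uav)$ is determined by $\mathcal{M}[ua]$ for fixed $v$. So line 8 runs at most $n(n-1)(\mathcal{C}_e-1)$ times. Every iteration that does not return runs line 8 or line 9. The algorithm therefore returns within $R$ iterations, and by line 5 its output is correct.

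The rows and final states of $U$ take at most $n^2\le Rn$ membership queries in total, and the instances take at most $n^2\mathcal{C}_m$. Each iteration adds $O(\log m)$ in line 6 and fewer than $n$ in line 7. This gives the membership bound. Finally, $R\le n|\Delta|\,\mathcal{C}_e$ because $n\le|\Delta|$, and $(*)$ follows. ∎

Over a finite alphabet, a predicate can be learned by querying every character, so $\mathcal{C}_m=|\mathfrak{D}|$ and $\mathcal{C}_e=1$. Theorem 1 then gives $n$ equivalence and $O(|\mathfrak{D}|n^2+n\log m)$ membership queries, which are the bounds of Rivest and Schapire [13].

**Minimality of the learned s-FA.** The words of $U$ are pairwise separated, so no s-FA for the target language has fewer states than the output.

**Size of the guards.** Like $(*)$, Theorem 1 counts queries. Our guards are Boolean combinations of up to $n-1$ conjectures, and they may be large in an algebra that keeps predicates in normal form. To obtain output guards in the form that $\Lambda$ produces, one can run $\Lambda$ on each final guard. Its queries are then answered by evaluation and by satisfiability checks with witnesses, which $MAT^*$ also uses, without calling $\mathcal{O}$ or $\mathcal{E}$.

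## 5 Correctness and Completeness of $MAT^*$

The theorem of [2] names a particular algorithm. Lemmas 1 and 2 also prove it for that algorithm, once the instances are indexed so that their targets are fixed.

**The algorithm.** We recall $MAT^*$ from [2, Section 3]. It keeps a binary tree with distinguishing strings at the inner nodes and access strings at the leaves. Initially the root is labelled $\epsilon$ and has one leaf, labelled $\epsilon$, on side $\mathcal{O}(\epsilon)$. To compute $\mathtt{sift}(s)$, one walks down from the root, taking side $\mathcal{O}(sv)$ at a node labelled $v$, and returns the label of the leaf reached. The first word sent to the missing side of the root becomes a leaf there, and the model is rebuilt.

The states of the model are the access strings, with initial and final states as in Lemma 1. The guard from $u$ to $t$ is the conjecture of an instance with target $\{a\mid\mathtt{sift}(ua)=t\}$. An optimization in [2] starts instances only on demand. To cover both versions, we treat a guard without an instance as $\bot$, and *repair* a guard that is wrong on $a$ by correcting its instance on $a$, or by starting the instance if there is none.

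Each round does one of the following.

1. If the guards at some state $u$ overlap on a character $a$, or all reject it, the algorithm sifts $ua$ and repairs one or more guards at $u$ that are wrong on $a$.
2. Otherwise it asks an equivalence query and stops on $\mathbf{T}$. Given a counterexample, it finds a breakpoint $(u,a,z)$ and computes $t=\mathtt{sift}(ua)$. If the guard from $u$ to $t$ rejects $a$, that guard is repaired. If not, the leaf $t$ is *split*: it becomes an inner node labelled $z$, with leaves $t$ and $ua$ on sides $\mathcal{O}(tz)$ and $\mathcal{O}(uaz)$. The instances for guards into $t$ are then replaced by fresh ones.

The printed description of the split in [2, Section 3.3] has small slips in its indices. We have stated the intended Rivest–Schapire step.

**Theorem 2.** *Under the hypotheses of Theorem 1, $MAT^*$ learns $\mathcal{M}$ with at most $n+2n^2\mathcal{C}_e$ equivalence queries and $O\big(n^3\mathcal{C}_m+n^2\mathcal{C}_e(n+\log m)\big)$ membership queries. In particular, it meets the bounds $(*)$.*

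*Proof.* At a split we have $t=\delta(u,a)$, so $z$ separates $t$ and $ua$. Hence every access string sifts to its own leaf, and any two are separated by the label of their lowest common ancestor. The tree therefore has at most $n$ leaves and at most $n$ inner nodes. We regard a split leaf as the same node as before, so at most $2n$ nodes ever exist.

Index the instance for the guard from $u$ to $t$ by $(u,x)$, where $x$ is the node that carries $t$ when the instance starts. The instance is used until $x$ is split, if that ever happens. Throughout this time its target is

$$\{a\mid\text{the walk of }ua\text{ reaches }x\}.$$

Labels of inner nodes never change, so this set is fixed, and membership in it depends only on $\mathcal{M}[ua]$. Thus Lemma 2 applies. A split node never becomes a leaf again, so no index is used twice. There are therefore at most $2n^2$ instances in the whole run.

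Every round that does not stop adds a leaf, starts an instance or corrects one. For rounds of the first kind this is because $ua$ sifts to exactly one leaf, so an overlap or a gap implies a wrong guard. Fewer than $n$ leaves are added, and each instance is started once and corrected at most $\mathcal{C}_e-1$ times. So the algorithm stops, with a correct model, within $n+2n^2\mathcal{C}_e$ rounds.

A sift costs at most $n$ membership queries. The instances need at most $2n^2\mathcal{C}_m$ sifts, and each round needs one more sift and $O(\log m)$ other queries. This gives the stated bounds, and $n\le|\Delta|$ gives $(*)$. ∎

## 6 Related Work

**Learning finite automata.** Rows and observation tables come from Angluin [1]. Keeping the rows distinct and extracting one suffix by binary search are due to Rivest and Schapire [13]. Algorithm 1 is essentially their learner with the rows of one-character extensions predicted instead of queried. Classification trees are due to Kearns and Vazirani [11].

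**Learning symbolic automata.** The closest work is that of Argyros and D'Antoni [2]. The theorem, the parameter $\mathcal{B}(\mathcal{M})$, the use of paused instances of $\Lambda$ and the union-of-guards observation behind Lemma 2 are theirs. The idea that a breakpoint reveals either a wrong predicate or a new state goes back to Argyros et al. [3]. That paper and Drews and D'Antoni [8] assume a learner for whole partitions of the alphabet.

Chubachi et al. [5] combine instances of $\Lambda$ with an observation table to learn residual s-FAs, and they spell out the union-of-guards argument. They keep one instance per pair of states and rebuild the instances when the table grows. Fisman, Frenkel and Zilles [9] give a necessary condition for efficient query learning of s-FAs, and Hagedorn et al. [10] apply the theorem of [2] over the rationals. We know of no earlier work that attaches the instances to pairs of an access string and a distinguishing string, or that counts the instances of $MAT^*$ by tree nodes.

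**Learning other models.** Learners for transition labels also serve as subroutines for symbolic weighted automata [14] and symbolic NetKAT automata [12]. Slices themselves are familiar objects. They are the entries of the character-shifted Hankel matrices used to learn multiplicity automata [4], viewed as functions of the character. They are also the one-character case of the sets of strings that fit a context $(u,v)$ in distributional learning [6,7].

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.
3. G. Argyros, I. Stais, A. Kiayias, and A. D. Keromytis. Back in black: Towards formal, black box analysis of sanitizers and filters. In *IEEE Symposium on Security and Privacy*, pages 91–109, 2016.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.
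5. K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417, 2019.
6. A. Clark. Learning context free grammars with the syntactic concept lattice. In *ICGI*, 2010.
7. A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.
8. S. Drews and L. D'Antoni. Learning symbolic automata. In *TACAS*, pages 173–189, 2017.
9. D. Fisman, H. Frenkel, and S. Zilles. Inferring symbolic automata. *Logical Methods in Computer Science*, 19(2):5:1–5:37, 2023.
10. S. Hagedorn, M. Muñoz, C. Riveros, and R. Toro Icarte. Active learning of symbolic automata over rational numbers. arXiv:2511.12315, 2025.
11. M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
12. M. Moeller, T. Ferreira, T. Lu, N. Foster, and A. Silva. Active learning of symbolic NetKAT automata. *Proceedings of the ACM on Programming Languages*, 9(PLDI), Article 192, 2025.
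13. R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.
14. K. Suzuki, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for symbolic weighted finite automata. In *ICGI*, PMLR 153, pages 202–216, 2021.
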